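# The Factor-Two Barrier for Approximating OPTICS Diagrams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao (SIGMOD 2018) approximate OPTICS in $O(n\log n)$ time, for any fixed dimensionality and precision $1+\rho$. Their guarantee covers the core points of each valley. We determine how far it extends to the remaining points, which can account for nearly the whole diagram. Entire valleys can be preserved within factor 2 in $O(n\log n)$ time. For every fixed $minPts\ge3$, any smaller constant factor is as hard as exact OPTICS, even if only the *median bar height* is wanted. Precisely, on integer inputs of fixed dimensionality $d\ge2$, both tasks are equivalent to exact bichromatic closest pair, up to factors polynomial in $\log n$ and the bit length. The hardness holds even when the algorithm chooses the start point and the tie-breaking of the diagram it approximates. When cost is counted in distance evaluations, on Euclidean sets of constant doubling dimension and unbounded ambient dimension, the threshold is unconditional: $\Omega(n^2)$ evaluations are needed below factor 2, and $O(n\log n)$ suffice in expectation above it.

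**CCS CONCEPTS:** Information systems → Clustering; Theory of computation → Computational geometry

**KEYWORDS:** OPTICS; Density-Based Clustering; Lower Bounds

## 1 INTRODUCTION

DBSCAN [9] calls a point an *$H$-core point* if at least $minPts$ points lie within distance $H$ of it. Core points spread a cluster to their neighbors. A non-core point may join a cluster, but passes it on to no one. OPTICS [2] displays this process for all $H$ at once. It visits the points greedily, and draws for each a bar whose height is the radius at which the point was reached. Clusters appear as *valleys* between tall bars.

The bar of a non-core point depends on the direction from which OPTICS arrives. Take $minPts=3$ and five points on a line: a *tail* at 0, a *hub* at 1, and a *head* of three points at 2. The hub becomes a core point at radius 1, and the tail at radius 2.

| Visiting order | Heights after the first bar |
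|---|---|
| head, head, head, hub, tail | 0, 0, 1, 1 |
| tail, hub, head, head, head | 2, 1, 0, 0 |

The two rows are not rearrangements of each other. In a larger dataset, the choice between them may rest on a comparison of two almost equal distances.

Gan and Tao [11] proposed *$\rho$-approximate OPTICS*, for $0<\rho<1$, and computed it in $O(n\log n+(1/\rho)^{d/2}n)$ expected time. It preserves, within factor $1+\rho$, the *backbone* of each valley, that is, its set of core points. Backbones do not depend on the visiting order. A user, however, sees all the bars, and cannot tell which belong to a backbone. Can a fast algorithm give the same guarantee for whole valleys?

### 1.1 Our Results

Deleting the word "backbone" from the definition in [11] makes the problem as hard as exact *bichromatic closest pair* (BCP), for every fixed $\rho<1$. At $\rho=1$ the problem takes $O(n\log n)$ time. The table summarizes the situation for fixed $d\ge2$ and $minPts\ge3$.

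| What is approximated | Factor in $O(n\log n)$ time | BCP-hard factors |
|---|---|---|
| Backbones | $1+\rho$ [11] | |
| Whole valleys, sorted heights, or just the median height | 2 (Theorem 5.2) | every $c<2$ (Theorem 4.6) |
| Height at a given position | | every constant (Theorem 4.6) |

The lower bounds rest on two ideas.

- **Idea 1: Steering.** We connect a structure to the rest of the dataset across two gaps, one of which encodes a BCP instance. OPTICS crosses the shorter gap, however small the difference.
- **Idea 2: Shared non-core points.** We let two clusters compete for the same non-core points. One reaches them at radius 1 and the other at radius almost 2, so the cluster visited first determines their bars. For $minPts\ge16$, the fraction of bars affected is arbitrarily close to $1-3/(minPts-6)$.

Exact OPTICS reduces to BCP in turn, so all factors in $[1,2)$ have essentially the same complexity on integer inputs (Theorem 5.4). This equivalence assumes no conjecture, but yields a superlinear time bound only where BCP has one; Section 2.2 reviews what is known. Theorem 6.1 gives an unconditional quadratic bound on distance evaluations.

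### 1.2 Paper Organization

Section 2 reviews earlier work. Section 3 defines whole-valley approximation. Section 4 proves hardness below factor 2, and Section 5 gives the matching upper bounds. Section 6 treats distance evaluations, and Section 7 concludes.

## 2 RELATED WORK

### 2.1 OPTICS and Its ρ-Approximation

Write $k$ for $minPts$, a constant throughout. Let $P$ have $n\ge k$ points. The *core distance* $core(p)$ is the distance from $p$ to its $k$-th nearest point of $P$, counting $p$ itself. The *base graph* is the complete directed graph on $P$ with weights
$$w(p,o)=\max\{core(p),\,dist(p,o)\}.$$
We thus study the complete diagram, with $\epsilon_{max}=\infty$ in the notation of [11].

*Definition 2.1.* A **run** on $P$ is a sequence $(o_1,h_1),\dots,(o_n,h_n)$ obtained as follows. The point $o_1$ is arbitrary, and $h_1=\infty$. For $i>1$, take a lightest edge $(p,o_i)$ from a visited point to an unvisited point, breaking ties arbitrarily, and set $h_i=w(p,o_i)$. We say that this edge *attaches* $o_i$.

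HDBSCAN [4] uses the symmetric weights $\hat w(p,o)=\max\{w(p,o),w(o,p)\}$. The triangle inequality gives $core(o)\le core(p)+dist(p,o)$, and hence
$$w(p,o)\le\hat w(p,o)\le2\,w(p,o).\tag{1}$$
The algorithm of [11] runs Prim's algorithm on an approximation of $\hat w$. De Berg et al. [6] compute HDBSCAN in near-linear time, exactly in the plane and approximately in any fixed dimension. Wang et al. [14] give parallel algorithms.

It is known that OPTICS can leave non-core points out of their clusters, depending on the order [2]. Thiel et al. [13] analyze this effect and design an index that avoids it. We are not aware of an earlier lower bound for approximating the heights that OPTICS produces.

### 2.2 Bichromatic Closest Pair

The *BCP test* takes $n$ red and blue points of $\mathbb Z^d$ with $b$-bit coordinates, and an integer $s\ge0$. It asks whether some red–blue pair has squared distance at most $s$. Binary search on $s$, followed by halving the sets, finds a closest pair with $O(b+\log n)$ tests. We let $\tilde O$ hide factors polynomial in $b$ and $\log n$.

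We call a problem **BCP-hard in $\mathbb R^d$** if the test can be answered with $O(n\log n)$ arithmetic operations, plus calls to the problem on datasets in $\mathbb Z^d$ of total size $O(n)$. All numbers must have $O(b+\log n)$ bits.

BCP takes $O(n\log n)$ time in the plane. A recent preprint [15] gives a near-linear algorithm for three-dimensional minimum spanning trees, which contain a closest pair. We know of no near-linear algorithm for $d\ge4$. The classical bound there is $O(n^{2-2/(\lceil d/2\rceil+1)+\gamma})$ expected time, for any $\gamma>0$ [1].

For $d\ge5$, BCP is at least as hard as Hopcroft's point–line incidence problem [7, 10]. This remains true for integer inputs. Map the homogeneous vectors $x,y\in\mathbb Z^3$ of a point and a line to $xx^T/|x|^2-I/3$ and $I/3-yy^T/|y|^2$, in the five-dimensional space of traceless symmetric matrices. Their squared distance is $2/3+2(x\cdot y)^2/(|x|^2|y|^2)$, so the gap between incident and non-incident pairs survives rounding to $O(b)$ bits. Hopcroft's problem can be solved in $O(n^{4/3})$ time [5], which is optimal for partitioning algorithms [8].

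The reduction in [10] from BCP to exact DBSCAN depends on resolving a radius exactly. It does not apply once heights may be approximated.

### 2.3 Geometric Tools

Sets $U,V$ are *4-separated* if they lie in two balls of a common radius $r$ that are at least $4r$ apart. In fixed dimension, one can compute in $O(n\log n)$ time the $k$ nearest neighbors of all points, and a *well-separated pair decomposition* (WSPD) [3]. The latter consists of $O(n)$ 4-separated pairs, such that any two distinct points lie on opposite sides of some pair. Up to $k$ points of a side can be retrieved in $O(1)$ time.

A *$(1+\rho)$-spanner* is a graph on $P$ whose shortest paths exceed the true distances by a factor of at most $1+\rho$. For constant $\rho$ and constant doubling dimension, one with $O(n)$ edges can be built in $O(n\log n)$ expected time, using only distance evaluations [12].

## 3 FORMALIZATION OF WHOLE-VALLEY APPROXIMATION

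Let $\sigma=(o_1,h_1),\dots,(o_n,h_n)$ be any permutation of $P$ with nonnegative heights and $h_1=\infty$. Cutting $\sigma$ before every bar higher than $H$ divides it into *$H$-stretches*. The first point of a stretch is its *leader*. The $H$-valleys of [11] are the $H$-stretches with at least two points.

For $i<j$, define the *merge height* $u_\sigma(o_i,o_j)=\max\{h_{i+1},\dots,h_j\}$. Two points share an $H$-valley exactly when their merge height is at most $H$.

*Definition 3.1.* The sequence $\sigma$ is **$c$-faithful** to a run $\sigma^*$ if $u_{\sigma^*}\le u_\sigma\le c\cdot u_{\sigma^*}$ on all pairs of distinct points.

Without its restriction to backbones, Definition 4.1 of [11] reads $u_\sigma\le u_{\sigma^*}\le(1+\rho)u_\sigma$. After the heights of $\sigma$ are multiplied by $1+\rho$, this is $(1+\rho)$-faithfulness.

Our lower bounds hold for a much weaker task. Let $med(\sigma)$ be the $\lceil n/2\rceil$-th smallest height of $\sigma$.

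*Definition 3.2.* The **$c$-median problem** asks for a number $z$ such that $med(\sigma^*)\le z\le c\cdot med(\sigma^*)$ for at least one run $\sigma^*$.

**Lemma 3.3.** *If $\sigma$ is $c$-faithful to $\sigma^*$, then for each $j$, the $j$-th smallest height of $\sigma$ is between 1 and $c$ times that of $\sigma^*$. In particular, $med(\sigma)$ solves the $c$-median problem.*

*Proof.* The number $L_\sigma(H)$ of bars of height at most $H$ equals $n$ minus the number of $H$-stretches. The $H$-stretches of $\sigma$ refine those of $\sigma^*$, which refine the $cH$-stretches of $\sigma$. So $L_\sigma(H)\le L_{\sigma^*}(H)\le L_\sigma(cH)$ for all $H$. □

An *$H$-path* is a directed path with all weights at most $H$. A set is *$H$-linked* if each of its points reaches every other by an $H$-path inside the set.

**Lemma 3.4.** *In any run, let $o$ be the leader of an $H$-stretch.*

*(a) Every other point of the stretch is attached from within the stretch.*

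*(b) The stretch consists of the points that are reachable from $o$ by $H$-paths and do not precede $o$.*

*Consequently, every $H$-linked set lies in a single $H$-stretch.*

*Proof.* Since $o$ has height above $H$, no edge of weight at most $H$ leaves the set of points preceding $o$. This gives (a), and shows that all points of the stretch are reachable from $o$. When the stretch ends, no such edge leaves the visited set, so every reachable point has been visited. This gives (b). For an $H$-linked set, apply (b) to the stretch containing its earliest point. □

The proof uses only the greedy rule, so it also applies to Prim's algorithm on any connected graph.

## 4 HARDNESS BELOW FACTOR 2

Fix a rational constant $0<\tau\le1/100$. Call a bar *low* if its height is at most $1+\tau$, and *high* if its height is at least $2-4\tau$.

### 4.1 Steering a Run

A *blueprint* is a finite set of *sites* in the plane, each with a multiplicity. A site is *heavy* if its multiplicity is at least $k$. The *nominal* distances, core distances and weights are those obtained by placing that many coincident points at each site.

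A *realization* is a metric space with the prescribed number of points for each site, in which every distance is within $\tau$ of its nominal value. Its core distances and weights are then also within $\tau$ of their nominal values. A *wire* along a polygonal path is a sequence of sites of multiplicity $k$ that includes the path's ends, with consecutive sites at most 1 apart.

*Definition 4.1.* A **target** is a nominally 3-linked blueprint with two heavy sites $\alpha,\beta$ of equal multiplicity, called its **ports**. The ports lie on the $y$-axis at least 3 apart, and all other sites have $x\ge1$.

A *frame* for a target has three parts.

- There are $t\ge2$ *copies* of the target, translated along the $y$-axis, with vertical gaps of 12 between them.
- The *source* consists of a heavy *partner* site at $x=-10$ level with each port, and a wire along $x=-11$ that has a site level with each partner.
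- The *padding* consists of any number of sites of multiplicity 1, each at least 20 from all other sites.

A port and its partner form a *gate*. The *length* of a gate in a realization is the smallest distance between its two sides. The realization has **type $\alpha$** if the $\alpha$-gate is strictly shorter than the $\beta$-gate in every copy. **Type $\beta$** is defined symmetrically.

**Lemma 4.2 (Steering Lemma).** *Every run on a realization of type $\gamma\in\{\alpha,\beta\}$ satisfies the following.*

1. *The source is visited consecutively, and all its bars but the first are low.*
2. *Each copy is visited consecutively. Apart from its first height, which is high, this subsequence is a run on the copy alone.*
3. *At most one copy precedes the source, and every later copy is entered at its port $\gamma$.*

*Proof.* Call the source and the copies *blocks*. Each block is $(3+\tau)$-linked on its own, and is at distance at least $10-\tau$ from all other points. Its core distances are therefore unaffected by those points. By Lemma 3.4, each block is a 4-stretch whose points are attached from within. Since the source is $(1+\tau)$-linked, the first two claims follow.

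Suppose that the first block visited is a copy. When it is finished, an edge of weight at most $10+\tau$ leads to the source. Every available edge into another copy or into the padding weighs at least $12-\tau$. So the source comes next.

Now consider a copy entered after the source. The weight of an edge across a gate equals its length, and is at most $10+\tau$. Every other edge into the copy weighs at least $\sqrt{109}-\tau>10+\tau$. The lightest edge into the copy therefore crosses its shorter gate. □

### 4.2 The Chain

Our first target repeats the example of Section 1, and works for every $k\ge3$. Suppose that ports and partners have multiplicities between $k$ and $N$, and let $\nu$ be the multiplicity of a port. Put $m=2N$. For $j=1,\dots,m$, *unit $j$* consists of

- a *tail* at $(3,5j)$, of multiplicity 1;
- a *hub* at $(3,5j+1)$, of multiplicity 1;
- a *head* at $(3,5j+2)$, of multiplicity $k$.

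The ports are $\beta=(0,5)$ and $\alpha=(0,5m+2)$. The nominal core distances of a tail, hub and head are 2, 1 and 0. The chain has $M=(k+2)m+2\nu\le(k+3)m$ points.

**Lemma 4.3.** *The chain is a target. A run on it that starts in $\alpha$ has at most $m+2$ bars that are not low, and its $(\nu+2)$-th bar has height at most $\tau$. A run that starts in $\beta$ has at least $2m+2$ high bars, including the $(\nu+2)$-th.*

*Proof.* Call the ports and the units *pieces*. Each piece is nominally 2-linked, and different pieces are at least 3 apart. So each piece is a 2.5-stretch.

The sites of different pieces at distance exactly 3 are $\beta$ and the first tail, each head and the next tail, and the last head and $\alpha$. These links arrange the pieces in a path, and make the chain 3-linked. Hence all heights after the first are at most $3+\tau$. Other edges between pieces weigh at least $\sqrt{10}-\tau$, and are never used.

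A run from $\alpha$ thus enters every unit at its head. The rest of the unit is then reachable by $(1+\tau)$-paths, and the rest of the head by $\tau$-paths. Only the first bar of each piece fails to be low.

A run from $\beta$ enters every unit at its tail. The unit's second point is attached from the tail, with weight at least $2-\tau$. This gives two high bars per unit and one per port. □

**Lemma 4.4.** *The chain has a frame with $\Theta(N)$ points such that the median bar of every run is low for type $\alpha$, and high for type $\beta$.*

*Proof.* Take $t=k+5$ copies, and let $n_0=\Theta(N)$ count the points of the source and the copies. Put
$$X=1+(t-1)(m+2)+M.$$
By Lemmas 4.2 and 4.3, for type $\alpha$ at most $X$ of these $n_0$ bars are not low. For type $\beta$, the number of high ones is at least
$$1+(t-1)(2m+2)=X+(k+4)m-M>X.$$
Since $m\ge6$ and $M\ge5m$, we have $m+2\le M/3$. Hence $2X\le2+(2t+4)M/3\le n_0$.

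Add $n_0-2X$ padding points, whose bars are always high. The median now has rank $n_0-X$, and the claim follows. □

### 4.3 The Strip

The chain changes about one bar in $k$. Our second target changes almost all of them. Assume $k\ge16$ and $m\ge1$, and set
$$g=k-9,\qquad\theta=2-3\tau,\qquad y_1=\tfrac{\sqrt3}{2},\qquad y_2=y_1+\sqrt{\theta^2-9/4}.$$
Note that $2.1<y_2<2.2$. The sites are as follows.

| Sites | Positions | Multiplicity |
|---|---|---|
| groups | $(i,\,(-1)^iy_1)$ for $0\le i\le2m+1$ | $g$ |
| inner hubs | $(i+\frac12,\,0)$ for $0\le i\le2m$ | 1 |
| upper outer hubs | $(i+\frac12,\,y_2)$ for $0\le i\le2m-1$ | 1 |
| lower outer hubs | $(i+\frac12,\,-y_2)$ for $1\le i\le2m$ | 1 |
| port $\alpha$ | $(\frac12-\theta y_1,\,-\frac\theta2)$ | $\nu$ |
| port $\beta$ | $(\frac12-\theta y_1,\,y_2+\frac\theta2)$ | $\nu$ |

A wire, called the *bridge*, joins the two outer rows. With $Y=y_2+\theta$, it follows the path
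$$(2m-\tfrac12,\,Y),\quad(2m+4,\,Y),\quad(2m+4,\,-Y),\quad(2m-\tfrac12,\,-Y).$$
Finally, translate everything horizontally to put the ports on the $y$-axis.

The groups are the vertices of a row of equilateral triangles of side 2. They are just too small to be core points at any radius below 2. The inner hubs reach them at radius 1, and the outer hubs at radius $\theta$. We prove in Appendix A:

**Lemma 4.5.** *The strip is a target. In a run that starts in $\alpha$, all group points have low bars and lie in one $(1+\tau)$-valley. In a run that starts in $\beta$, all group points have high bars.*

Take a frame with $t$ strips and no padding. It has at most $t\big((2m+2)(g+3)+O(N)\big)$ points. Lemma 4.2 steers at least $t-1$ copies, which contain $(t-1)(2m+2)g$ group points. Given $\eta>0$, choose $t$ and $m/N$ to be large enough constants. The steered group points then make up a fraction of the dataset of at least
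$$\phi=1-\frac{3}{k-6}-\eta.\tag{2}$$

This already gives an unconditional planar example. On a realization of type $\alpha$, every run draws at least $\phi n$ bars at height at most $1+\tau$. The algorithm of [11] never draws a bar below the core distance of its point. It therefore draws at least $\phi n$ bars at height at least $2-\tau$, however small $\rho$ is. This is consistent with the backbone guarantee of [11], because the groups lie outside the backbone of the $(1+\tau)$-valley.

### 4.4 The Reduction

We reduce the BCP test to deciding the type of a realization, for any of the frames above. The plane of the blueprint is taken as a coordinate plane of $\mathbb R^d$.

*Step 1: Remove ties.* Choose a rational $r$ of $O(b)$ bits with $s<r^2<s+1$, and scale the input by $10/r$. We must decide whether some red–blue distance is below 10, and none equals 10.

*Step 2: Localize.* By sorting, distribute the points into a grid whose cells have diameter at most $\tau/10$. Consider a cell with red points and a cell with blue points, whose centers are $D$ apart. If $D<10-\tau/10$, answer yes. If $D>10+\tau/10$, the pair can be ignored. Each cell belongs to $O(1)$ remaining pairs, so these have total size $O(n)$. Solve by brute force those with fewer than $k$ points on one side.

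*Step 3: Build a realization.* Let $R,B$ be the red and blue sets of a remaining pair, and let $N=\max\{|R|,|B|\}$. Give the ports multiplicity $|B|$, and the partners multiplicity $|R|$. Round any irrational sites by at most $\tau/10$, moving each port together with its partner. Then fill the sites as follows.

- At each $\alpha$-gate, place a congruent copy of $R\cup B$, with the blue cell's center on the port and the red cell's center within $\tau/5$ of the partner.
- At each $\beta$-gate, place one point on each of the two sites. Put the others within $\tau/4$ of their sites, on the line of the gate but outside the segment between the sites. This gate has length exactly 10.
- At every other site, place distinct points within $\tau/4$.

There are only $O(1)$ possible offsets between the two cells, and rational orthogonal matrices are dense among orthogonal matrices. So a fixed finite list of them supplies all the congruences. After denominators are cleared, the coordinates have $O(b+\log n)$ bits.

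Every point lies within $\tau/2$ of its original site, so we have a realization with $O(N)$ points. It has type $\alpha$ if $R$ and $B$ contain a pair closer than 10, and type $\beta$ otherwise. This yields our main result.

**Theorem 4.6.** *For every fixed $d\ge2$ and $k=minPts\ge3$, the following problems are BCP-hard in $\mathbb R^d$.*

1. *The $c$-median problem, for any constant $1\le c<2$; hence also computing a sequence that is $c$-faithful to some run.*
2. *Given $i$, approximating the $i$-th height of some run within any constant factor.*
3. *For $k\ge16$, constants $0<\tau\le1/100$ and $0<\eta\le1/10$, and $\phi$ as in (2): distinguishing datasets on which every run has at least $\phi n$ low bars from those on which every run has at least $\phi n$ high bars. Heights are measured in a unit supplied with the input.*

*Proof.* In each case the answer reveals the type.

For (1), choose $\tau$ with $c(1+\tau)<2-4\tau$, and apply Lemmas 4.4 and 3.3.

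For (2), use two chains and no padding. By Lemma 4.2, the last $M$ positions hold a steered copy. By Lemma 4.3, its $(\nu+2)$-th bar has height at most $\tau$ for type $\alpha$, and at least $2-4\tau$ for type $\beta$. The ratio exceeds any given constant when $\tau$ is small.

For (3), use the frame of Section 4.3, with $\tau$ decreased to a rational value if necessary. The two cases are disjoint because $\phi>1/2$. □

## 5 MATCHING UPPER BOUNDS

### 5.1 Attaining Factor 2

**Lemma 5.1.** *Let $\Gamma$ be an undirected graph on $P$ whose weights are at least $\hat w$. Suppose that any distinct $p,o$ are joined in $\Gamma$ by a $c\,w(p,o)$-path. Then the sequence $\sigma$ produced by Prim's algorithm on $\Gamma$ is $c$-faithful to every run $\sigma^*$.*

*Proof.* By Lemma 3.4, $u_\sigma(p,q)\le H$ exactly when $\Gamma$ has an $H$-path between $p$ and $q$. The vertices of such a path are $H$-linked in the base graph, so $u_{\sigma^*}(p,q)\le H$.

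Conversely, if $u_{\sigma^*}(p,q)\le H$, then $p$ and $q$ are reachable from one leader by $H$-paths in the base graph. Replacing each edge by its path in $\Gamma$ joins $p$ and $q$ by a $cH$-path. □

For $k\le2$ we have $w=\hat w=dist$, so a spanner gives a $(1+\rho)$-faithful sequence. Thus the barrier starts exactly at $k=3$.

For general $k$, we use the WSPD graph of [11], with arbitrary representatives and with nearest-neighbor edges added.

**Algorithm.**

1. Join each point to its $k$ nearest neighbors. Call these the *neighbor edges*.
2. For each WSPD pair $(U,V)$, let $U'=U$ if $|U|<k$, and otherwise let $U'$ consist of one point of $U$. Define $V'$ likewise, and add all edges of $U'\times V'$.
3. Run Prim's algorithm on the resulting graph $\Gamma$, with weights $\hat w$.

The graph has $O(n)$ edges, so the time is $O(n\log n)$.

**Correctness.** We first show, by induction on $dist(p,o)$, that if $\hat w(p,o)\le H$, then $\Gamma$ has a $2H$-path between $p$ and $o$. Let $(U,V)$ be a WSPD pair with $p\in U$ and $o\in V$, and let $r$ be its radius. Then $4r\le dist(p,o)\le H$.

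Take $u=p$ if $|U|<k$, and otherwise let $u$ be the point of $U'$. In the latter case $core(u)\le2r$. Either way, $\hat w(p,u)\le H$ and $dist(p,u)<dist(p,o)$. Choose $v\in V'$ in the same manner. By induction, $2H$-paths join $p$ to $u$ and $o$ to $v$. The edge $(u,v)$ completes the path, since both its core distances are at most $H$ and $dist(u,v)\le dist(p,o)+4r\le2H$.

Now take any distinct $p,o$, and let $H=w(p,o)$. If $core(o)\le H$, the claim above applies. Otherwise $dist(p,o)<core(o)$, so $(p,o)$ is a neighbor edge, of weight at most $2H$ by (1). Lemma 5.1 now gives:

**Theorem 5.2.** *For fixed $d$ and $minPts$, a sequence that is 2-faithful to every run can be computed in $O(n\log n)$ time.*

### 5.2 Factors Below 2

The next lemma combines standard tools [1]; closest-pair computations are used for HDBSCAN in a similar way in [14]. Appendix B gives a proof for completeness.

**Lemma 5.3.** *For fixed $d$ and $minPts$, a run can be computed in $\tilde O(n)$ time, plus BCP computations on instances of total size $\tilde O(n)$.*

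A run solves the $c$-median problem, which by Theorem 4.6 solves BCP. We conclude:

**Theorem 5.4.** *Fix $d\ge2$, $minPts\ge3$, $1\le c<2$ and $a\ge1$. On inputs in $\mathbb Z^d$, either all or none of the following can be done in $\tilde O(n^a)$ time: solving the $c$-median problem, computing a sequence $c$-faithful to some run, computing an exact run, and solving BCP.*

## 6 AN UNCONDITIONAL LOWER BOUND

Suppose now that an algorithm accesses $P$ by evaluating distances, and that all other computation is free. In a fixed ambient dimension, $O(n)$ evaluations determine the dataset. The meaningful restriction in this model is therefore on the doubling dimension. We combine the frame with Lenz's classical configuration of two orthogonal circles, and with the standard device of hiding one altered distance.

Fix $c<2$, and choose $\tau$ with $c(1+\tau)<2-4\tau$. Take the frame of Lemma 4.4, with all ports and partners of multiplicity $N$. Write $\mathbb R^6=\Pi_0\times\Pi_1\times\Pi_2$, where $\Pi_0$ is the plane of the blueprint.

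Place the points of each site at distinct positions on a circle of radius $\tau/10$ around the site. The circle is parallel to $\Pi_1$ for partners, and to $\Pi_2$ for all other sites. All pairs across all gates now have the same distance.

Next append to each point $p$ further coordinates $\zeta v_p$, where $v_p$ is a unit vector and $\zeta>0$ is small. This adds $2\zeta^2(1-\langle v_p,v_q\rangle)$ to each squared distance. We define $N^2+1$ datasets.

- In $P_0$ the vectors are orthogonal, except that one fixed pair across each $\beta$-gate has inner product $1/4$.
- In $P_{ij}$, for $1\le i,j\le N$, there is one more exception. In each $\alpha$-gate, the $i$-th point of the port and the $j$-th point of the partner have inner product $1/2$.

Such vectors exist in $\mathbb R^n$, because the exceptional pairs are disjoint. Given any $0<\eta\le1$, a small enough $\zeta$ makes all these datasets realizations, with every distance within factor $1+\eta$ of its value in $\mathbb R^6$. Their doubling dimension is then bounded by an absolute constant.

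The dataset $P_0$ has type $\beta$, and each $P_{ij}$ has type $\alpha$. By Lemma 4.4, no answer to the $c$-median problem is valid for both. Yet any one evaluation distinguishes $P_0$ from at most one $P_{ij}$.

Consider an algorithm making at most $q$ evaluations, and fix its random choices. Its execution on $P_{ij}$ differs from that on $P_0$ for at most $q$ pairs $(i,j)$. If it succeeds with probability at least $2/3$ on every input, then the executions differ with probability at least $1/3$ for each pair. Hence $q\ge N^2/3=\Omega(n^2)$.

For the upper bound, build a $(1+\rho)$-spanner. Without further evaluations, compute the symmetric weights $\hat w'$ of its shortest-path metric. By (1), $\hat w\le\hat w'\le2(1+\rho)w$. Lemma 5.1 then applies to the complete graph with weights $\hat w'$. We have proved:

**Theorem 6.1.** *Fix $minPts\ge3$, and consider Euclidean datasets of unbounded ambient dimension whose doubling dimension is at most a sufficiently large absolute constant.*

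- *For every constant $1\le c<2$, solving the $c$-median problem with probability $2/3$ requires $\Omega(n^2)$ distance evaluations, for infinitely many $n$. This holds even if the algorithm is given coordinates in $\mathbb R^6$ that reproduce all distances within factor $1+\eta$, for any $\eta>0$.*
- *For every constant $c>2$, an expected $O(n\log n)$ evaluations suffice to find a sequence that is $c$-faithful to every run.*

## 7 CONCLUSIONS

The restriction to backbones is what makes $\rho$-approximate OPTICS easy. For fixed dimensionality and $minPts\ge3$, whole valleys can be preserved within factor 2 in $O(n\log n)$ time. On integer inputs, any better constant costs essentially as much as an exact diagram, even for the median height. For large $minPts$, almost every bar can be affected.

Two questions remain open. One is the largest fraction of bars that can be affected for a given small $minPts$. The other is the number of distance evaluations needed at factor exactly 2.

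## APPENDIX

## A PROOF OF LEMMA 4.5

We use the coordinates before translation. The ports share an $x$-coordinate below $-1.2$ and are more than 4 apart. All other sites have $x\ge0$.

**Distances.** The following facts are read off the coordinates.

- Distinct groups are at least 2 apart, and consecutive groups are exactly 2 apart.
- Consecutive hubs of a row are 1 apart. Different rows are more than 2 apart.
- A group and an inner hub at horizontal offset $1/2$ or $3/2$ have distance $1$ or $\sqrt3$. A group and an outer hub on its side, at these offsets, have distance $\sqrt{\theta^2-2}$ or $\theta$. All other group–hub distances exceed 2.
- The port $\alpha$ is at distance $\theta$ from the inner hub $(\frac12,0)$, and more than 2 from every other site. In particular, it is at distance $\sqrt{\theta^2+1}$ from the first two groups.
- The port $\beta$ is at distance $\theta$ from the outer hub $(\frac12,y_2)$, and more than 2 from every other site.
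- The bridge is at distance at least $\theta$ from the outer hubs, with equality at both its ends. It is more than 2 from the groups, the inner hubs and the ports.

**Core distances.** We use $2g+2\ge k$, which holds because $k\ge16$.

An inner hub has no other point at distance below 1. Within distance 1 lie the hub itself, another inner hub and two groups, at least $2g+2$ points in all. Its nominal core distance is 1.

An outer hub has at most $g+3<k$ points at distance below $\theta$: one group and at most three hubs, itself included. Within distance $\theta$ lie two groups and at least two hubs. Its nominal core distance is $\theta$.

A group point has at most $g+8=k-1$ points at distance below 2: its own group, and at most four inner and four outer hubs. Within distance 2 lie at least two groups and two hubs. Its nominal core distance is 2.

Hence any two sites within distance 2 are joined in both directions by edges of nominal weight at most 2. These edges connect all the sites, so the strip is a target.

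**A run from $\alpha$.** The points of $\alpha$ are visited first. The edges from $\alpha$ to the hub $(\frac12,0)$ have weights within $\tau$ of $\theta$. All other edges leaving $\alpha$ weigh at least $2-\tau>\theta+\tau$. So that hub comes next, and it leads a $(1+\tau)$-stretch.

Every inner hub and every group point is reachable from it by a nominal 1-path. By Lemma 3.4(b) they all lie in its stretch, so all group bars are low.

**A run from $\beta$.** Let $C$ consist of $\beta$, the outer hubs, the bridge and the groups. All of $C$ is reachable from $\beta$ by nominal $\theta$-paths.

An edge leaving $C$ either starts at a group or has nominal length above 2. Its weight is therefore at least $2-\tau>\theta+\tau$. By Lemma 3.4, $C$ is the first $(\theta+\tau)$-stretch, and each group point is attached from $C$.

An edge from an outer hub or a group has nominal weight at least $\theta$. An edge from $\beta$ or the bridge to a group has nominal length above 2. So every group bar has height at least $\theta-\tau=2-4\tau$. □

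## B PROOF OF LEMMA 5.3

Following [1], cover $\mathbb R^d\setminus\{0\}$ by $O(1)$ open simplicial cones with rational generators, each of angular diameter at most $60^\circ$. In the basis of a cone $K$, the condition $o-p\in K$ is strict coordinatewise dominance. Range trees therefore give, in $\tilde O(n)$ time, set pairs $(U,V)$ of total size $O(n\log^dn)$ with two properties.

- Every ordered pair of distinct points lies in some $U\times V$.
- For each $(U,V)$, there are a cone $K$ and a point $z$ with $U\subset z-K$ and $V\subset z+K$.

For each $(U,V)$, find a pair $(u,v)\in U\times V$ minimizing $\hat w$, as follows. Let $D(H)$ be the BCP distance between the $H$-core points of $U$ and of $V$, or $\infty$ if a side has none. We must minimize $\max\{H,D(H)\}$ over the core distances $H$ that occur. As $D$ is nonincreasing, binary search does this with $O(\log n)$ BCP computations. Let $\Gamma$ consist of these pairs and the neighbor edges.

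We claim that any distinct $p,o$ are joined in $\Gamma$ by a path whose $\hat w$-weights are at most $\hat w(p,o)$. Use induction on $\Delta=dist(p,o)$. If $\Delta<\hat w(p,o)$, then $(p,o)$ is a neighbor edge.

Otherwise, take $(U,V)$ containing $(p,o)$. Its chosen edge satisfies $\hat w(u,v)\le\Delta$. The angles $\angle pzo$ and $\angle uzv$ are obtuse, so $p$ and $u$ are both at distance less than $\Delta$ from $z$. Since $\angle pzu\le60^\circ$, we get $dist(p,u)<\Delta$, and hence $\hat w(p,u)\le\Delta$. The same holds for $o$ and $v$, and induction completes the path.

Now let $(p,o)$ be a lightest base-graph edge leaving the visited set, with weight $H$. If $core(o)>H$, it is a neighbor edge. Otherwise $\hat w(p,o)=H$, and the path from the claim leaves the visited set along an edge of $w$-weight at most $H$.

So $\Gamma$, with each edge taken in both directions, always contains a lightest edge leaving the visited set. A priority queue on its $\tilde O(n)$ edges produces a run. □
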